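# The randomized complexity of strongly monotone affine variational inequalities in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how many operator evaluations a randomized method needs to solve a strongly monotone affine variational inequality in $\mathbb R^d$. For condition number $\kappa\ge2$ and relative accuracy $\varepsilon\le1/60$, the number is $\min\{d,\kappa\log(1/\varepsilon)\}$. For symmetric matrices it is $\min\{d,\sqrt\kappa\log(1/\varepsilon)\}$. When $\varepsilon\to0$ and these numbers are $o(d)$, we also find the leading constant for unconstrained symmetric problems and for general linear systems with access to the transpose. A classical inertial method attains it. Earlier randomized lower bounds needed a much larger dimension or lost logarithmic factors. For nonlinear strongly monotone Lipschitz operators, a half-space projection method without inertia has optimal order for all $\varepsilon\le1/60$, once $d$ exceeds a constant multiple of $\kappa\log\kappa$.

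**Key Words:** Variational inequality, inertial method, oracle complexity, randomized algorithm, Haar unitary matrix.

**2020 Mathematics Subject Classification:** 65K15, 65F10, 68Q17, 90C60.

## 1 Introduction

We work in $\mathbb R^d$ with the Euclidean inner product and norm. Given a nonempty closed convex set $C$ and a continuous operator $A:\mathbb R^d\to\mathbb R^d$, the variational inequality problem asks for $x^*\in C$ with

$$\langle Ax^*,y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

For $C=\mathbb R^d$ this is the equation $Ax^*=0$.

Many projection methods for (1.1) descend from those of Korpelevich [6] and Tseng [16]. Li and Wang [7] added inertia to the half-space method of Thong et al. [15] (see also [13]) and obtained the scheme

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\lambda_nAw_n),\\ T_n=\{w:\langle w_n-y_n-\lambda_n(Aw_n-Ay_n),w-y_n\rangle\le0\},\\ x_{n+1}=P_{T_n}(w_n).\end{cases}\tag{1.2}$$

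They prove weak convergence for a class of quasimonotone operators. Their evidence that inertia and nonmonotone step sizes accelerate the method is numerical, and their main test uses strongly monotone affine operators in dimensions 20 to 100. This leads to a basic question. *In a given dimension, how far can the number of evaluations be reduced, by inertia, adaptive steps, randomization or any other device?*

For deterministic methods and affine operators, the classical lower bounds [9, 10] apply when $d$ exceeds roughly twice the number of evaluations. They choose the operator in response to the queries, so they do not cover randomized methods. For those, the following is known in terms of the condition number $\kappa$.

- Simchowitz [12] proved an $\Omega(\sqrt\kappa)$ bound for positive definite systems in dimension polynomial in $\kappa$. Braverman et al. [3] reached the regime where the number of queries is comparable to $d$, with polylogarithmic losses in the bound in terms of $\kappa$.
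- Dereziński, Epperly and Meyer [5], building on [4], proved that general linear systems need about $\frac14\kappa\log(1/\varepsilon)$ matrix-vector products, and positive definite systems about $\frac14\sqrt\kappa\log(1/\varepsilon)$. The first constant is four times smaller than the known upper bound. Their instances have dimension at least of order $\kappa^6$, and they leave smaller dimensions as an open question.
- Shamir [11] gave a short proof of the order $\kappa\log(1/\varepsilon)$ in unrestricted dimension.
- Wu and Fang [17, Theorem 6.5] obtained $\Omega(d/(\log^2d\,\log\log d))$ for indefinite systems with $\kappa$ of order $d$ and constant accuracy.

**Our contributions:**

• For all $d\ge1$, $\kappa\ge2$ and $\varepsilon\le1/60$, the randomized complexity of strongly monotone affine problems, and of general linear systems with access to the transpose, is $\Theta(\min\{d,\kappa\log(1/\varepsilon)\})$. In the symmetric positive definite case it is $\Theta(\min\{d,\sqrt\kappa\log(1/\varepsilon)\})$. This settles the dimension question of [5] for linear systems (Theorem 3.8(i)).

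• For unconstrained problems with normal matrices, the Chebyshev inertial method converges at rate $\rho$ on an ellipse of eigenvalues. No randomized method improves this exponent while the number of evaluations and $1/(1-\rho)$ are $o(d)$ (Theorem 3.7). In that regime this gives the exact leading constants as $\varepsilon\to0$, and closes the factor four left in [5] (Theorem 3.8(ii)).

• For nonlinear strongly monotone Lipschitz operators, the lower bound $\Omega(\kappa\log(1/\varepsilon))$ holds for every $\varepsilon\le1/60$ in a fixed dimension of order $\kappa\log\kappa$. There, no modification of (1.2) gains more than a constant factor in the worst case over its version with no inertia and a constant step. For gradients the corresponding complexity is $\Theta(\sqrt\kappa\log(1/\varepsilon))$, in dimension of order $\sqrt\kappa\log\kappa$ (Theorem 3.10).

The upper bounds are known; the lower bounds are the new part. Hiding an instance in a random rotation is standard (see [5, 11]). Our new step is to follow the entire knowledge of the method through one vector and one contraction. We show that the defect of this contraction grows by at most $1-\rho^2$ per query in expectation.

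Sect. 2 fixes the model. Sect. 3 contains the upper and lower bounds, and Sect. 4 applies them to problems without strong monotonicity.

## 2 Preliminaries

Logarithms are natural, and the constants in $O,\Omega,\Theta$ are absolute. Complex inner products are linear in the first argument, and $\|\cdot\|_F$ is the Frobenius norm.

**Definition 2.1.** For $\kappa>1$ we consider the following classes of operators on $\mathbb R^d$.

(i) $\mathcal N_\kappa$: the $\kappa$-Lipschitz operators with $\langle Ax-Ay,x-y\rangle\ge\|x-y\|^2$ for all $x,y$.

(ii) $\mathcal N^\nabla_\kappa$: the gradients in $\mathcal N_\kappa$.

(iii) $\mathcal M_\kappa$: the affine operators $Ax=Mx+q$ in $\mathcal N_\kappa$.

(iv) $\mathcal S_\kappa$: the members of $\mathcal M_\kappa$ with $M$ symmetric.

(v) $\mathcal G_\kappa$: the affine operators whose matrix has all singular values in $[1,\kappa]$.

**Definition 2.2.** A *method* evaluates $A$ at adaptively chosen points of $\mathbb R^d$ and returns a point $\hat x$. Its choices are arbitrary measurable functions of the previous answers and a random seed. It knows $C$ and the class. In the affine classes it also knows $q$. In $\mathcal G_\kappa$ it may compute $M^Tx$ at the cost of one evaluation.

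For a class $\mathcal C$ and $C=\mathbb R^d$, let $\operatorname{Comp}(\mathcal C)$ be the least $k$ for which some method with at most $k$ evaluations achieves $\|\hat x-x^*\|\le\varepsilon$ with probability at least $2/3$, for every $A\in\mathcal C$ with $\|x^*\|\le1$. For affine classes, the *residual version* instead requires $\|A\hat x\|\le\varepsilon$ whenever $\|q\|\le1$.

Multiplying $M$ or $q$ by a known positive constant changes neither relative errors nor the number of evaluations. The next two lemmas are standard consequences of unitary invariance.

**Lemma 2.3.** *Let $w$ be uniform on the unit sphere of an $r$-dimensional complex Hilbert space. For every vector $z$ and Hermitian operator $H$,*

$$\mathbb E\langle w,z\rangle=0,\quad \mathbb E|\langle w,z\rangle|^2=\frac{\|z\|^2}r,\quad \mathbb E\langle Hw,w\rangle=\frac{\operatorname{tr}H}r,\quad \operatorname{Var}\langle Hw,w\rangle\le\frac{\operatorname{tr}H^2}{r^2}.$$

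**Lemma 2.4.** *Let $U$ be a Haar distributed unitary map between two finite-dimensional complex Hilbert spaces, and let $v$ be a unit vector. Then $w=Uv$ is uniform on the unit sphere. Given $w$, the restriction $U:v^\perp\to w^\perp$ is Haar distributed. The same statements hold for $U^*$.*

**Lemma 2.5.** ([2]) *Let $f$ be convex with $\kappa$-Lipschitz gradient, and let $x^*$ minimize $f$ on $C$. After $k\ge1$ gradient evaluations, the accelerated projected gradient method gives $x_k\in C$ with $f(x_k)-f(x^*)\le2\kappa\|x_0-x^*\|^2/(k+1)^2$.*

If $\nabla f\in\mathcal N^\nabla_\kappa$, then $f(x_k)-f(x^*)\ge\frac12\|x_k-x^*\|^2$, so $\lceil4\sqrt\kappa\rceil$ steps halve the error. Restarting gives accuracy $\varepsilon$ with $O(\sqrt\kappa\log(1/\varepsilon))$ evaluations.

## 3 Complexity analysis

### 3.1 Two deterministic algorithms

For $0<\rho<1$ and real $\theta$ with $|\theta|\le\rho^2$, define the possibly degenerate ellipse

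$$E(\rho,\theta)=\{1+\theta-\rho\zeta-(\theta/\rho)\bar\zeta:\ |\zeta|\le1\}.$$

Let $\mathcal A(\rho,\theta)$ be the class of affine operators whose matrix is real and normal with spectrum in $E(\rho,\theta)$. They are strongly monotone with constant $(1-\rho)(1-\theta/\rho)$. The first algorithm is the Chebyshev iteration [8]. Its asymptotic optimality on ellipses among polynomial methods is classical; see also [1].

**Algorithm 1** Inertial method for $C=\mathbb R^d$

Set $x_0=0$ and $x_1=-Ax_0/(1+\theta)$. For $n\ge1$ compute

$$x_{n+1}=x_n+\frac{\theta+\theta^n}{1+\theta^{n+1}}(x_n-x_{n-1})-\frac{1+\theta^n}{1+\theta^{n+1}}Ax_n.$$

**Lemma 3.1.** *Let $A\in\mathcal A(\rho,\theta)$. If $k$ is even or $\theta\ge0$, then $\|x_k-x^*\|\le2\rho^k\|x^*\|$ and $\|Ax_k\|\le2\rho^k\|q\|$.*

*Proof.* Define $F_0=2$, $F_1(z)=1+\theta-z$ and $F_{n+1}=F_1F_n-\theta F_{n-1}$. Then $F_n(z)=t_1^n+t_2^n$, where $t_1,t_2$ are the roots of $t^2-(1+\theta-z)t+\theta$. In particular $F_n(0)=1+\theta^n$. By induction,

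$$x_n-x^*=-F_n(M)x^*/F_n(0),\qquad Ax_n=F_n(M)q/F_n(0).$$

At the points of $E(\rho,\theta)$ with $|\zeta|=1$, the roots are $\rho\zeta$ and $(\theta/\rho)\bar\zeta$. The maximum principle gives $|F_n|\le2\rho^n$ on $E(\rho,\theta)$. Since $M$ is normal, the claim follows. ∎

The second algorithm is (1.2) with no inertia and a constant step.

**Algorithm 2** Half-space projection method

Set $x_0=0$ and $\lambda=1/(2\kappa)$. Compute $y_n=P_C(x_n-\lambda Ax_n)$, and stop if $y_n=x_n$. Otherwise put

$$h_n=x_n-y_n-\lambda(Ax_n-Ay_n),\qquad \beta_n=\frac{\langle h_n,x_n-y_n\rangle}{\|h_n\|^2},\qquad x_{n+1}=x_n-\beta_nh_n.$$

**Lemma 3.2.** *Let $\kappa\ge2$ and $A\in\mathcal N_\kappa$. For every $C$,*

$$\|x_{n+1}-x^*\|^2\le\Big(1-\frac1{4\kappa}\Big)\|x_n-x^*\|^2.$$

*The same bound holds for Tseng's choice $\beta_n=1$.*

*Proof.* Put $s=x_n-y_n$. The projection inequality and strong monotonicity give $\langle h_n,y_n-x^*\rangle\ge\lambda\|y_n-x^*\|^2$. From $\|h_n-s\|\le\frac12\|s\|$ we get

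$$\langle h_n,s\rangle\ge\tfrac12\|s\|^2,\qquad 2\langle h_n,s\rangle\ge\|h_n\|^2+\tfrac34\|s\|^2.$$

Thus, for both choices, $\beta_n\ge\frac12$ and $2\beta_n\langle h_n,s\rangle-\beta_n^2\|h_n\|^2\ge\frac14\|s\|^2$. Expanding the square,

$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\tfrac14\|s\|^2-\lambda\|y_n-x^*\|^2\le(1-\tfrac\lambda2)\|x_n-x^*\|^2,$$

because $\lambda\le\frac14$. ∎

### 3.2 Lower bounds for affine operators

Fix $N\ge2$ and $\rho=e^{-\gamma}\in(0,1)$, and let $b=e_1\in\mathbb C^N$. Lemmas 3.3–3.6 use the following two conditions.

**Condition 1** The random unitary matrix $U$ satisfies $Ub=\rho e_1+\sqrt{1-\rho^2}\,e_2$, and its restriction $b^\perp\to(Ub)^\perp$ is Haar distributed.

**Condition 2** A deterministic procedure adaptively makes *forward queries* $x\mapsto Ux$ and *backward queries* $x\mapsto U^*x$.

At any moment, let $V$ be the complex span of $b$, the inputs of the forward queries and the answers to the backward queries. Put $W=UV$ and $r=N-\dim V$. The procedure knows $U$ on $V$ and $U^*$ on $W$.

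We may therefore assume that a forward query is a unit vector $v\in V^\perp$ and a backward query is a unit vector $w\in W^\perp$. A query whose answer is already known is replaced by a new one of the same type, which only enlarges $V$. So each query reveals a pair of unit vectors

$$v\in V^\perp,\qquad w=Uv\in W^\perp.$$

By Lemma 2.4 and induction, one of them is determined by the past and the other is conditionally uniform on its sphere. Primes denote objects after the query, and $\mathbb E'$ denotes expectation given the past.

For $0\ne x\in V$ we have $\operatorname{Re}\langle(I-\rho U)x,x\rangle>0$. Hence $\mathbb C^N=V^\perp\oplus(I-\rho U)V$. Let $\Phi$ be the oblique projection onto $V^\perp$ along $(I-\rho U)V$, and define

$$p=\Phi b,\qquad \Gamma=\Phi|_{W^\perp}:W^\perp\to V^\perp,\qquad \Delta=r-\|\Gamma\|_F^2.$$

These are determined by the past. The map $\rho\Gamma$ is a value of the characteristic function, in the sense of [14], of the revealed partial isometry. No result from that theory is needed.

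**Lemma 3.3.** *The following statements hold.*

*(i) $\|\Gamma\|\le1$ and $0\le\Delta\le\dim V$.*

*(ii) $\operatorname{dist}(b,(I-\rho U)V)\ge\sqrt{1-\rho^2}\,\|p\|$.*

*(iii) Put $a=\langle\Gamma w,v\rangle$ and $y=\Gamma w-av$. Then $\Phi'=\Pi\Phi$, where*

$$\Pi z=z-\langle z,v\rangle v+\frac{\rho\langle z,v\rangle}{1-\rho a}\,y,\qquad z\in V^\perp.\tag{3.1}$$

*Proof.* Write an arbitrary vector as $e=\Phi e+(I-\rho U)x$ with $x\in V$. Since $\Phi e\perp x$,

$$\|\Phi e\|^2+\|x\|^2=\|e+\rho Ux\|^2.\tag{3.2}$$

If $e\in W^\perp$, the right side equals $\|e\|^2+\rho^2\|x\|^2$, so $\|\Gamma\|\le1$. Also, $\Gamma$ is the identity on $V^\perp\cap W^\perp$, which has dimension at least $r-\dim V$. This proves (i).

For general $e$, the Cauchy–Schwarz inequality bounds the right side of (3.2) by $\|e\|^2/(1-\rho^2)+\|x\|^2$. Thus $\|e\|\ge\sqrt{1-\rho^2}\,\|\Phi e\|$. Every $e\in b+(I-\rho U)V$ has $\Phi e=p$, which gives (ii).

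Finally, $\Phi(I-\rho U)v=v-\rho\Gamma w=(1-\rho a)v-\rho y$, and $\Pi$ annihilates this vector. So $\Pi\Phi$ vanishes on $(I-\rho U)V'$. It is also the identity on $V'^\perp$, which proves (iii). ∎

The bound $\Delta\le\dim V$ is too weak when $\rho$ is close to 1. The next lemma gains a factor $1-\rho^2$, and this is what allows the dimension to be proportional to the number of queries.

**Lemma 3.4.** *For either type of query, $\mathbb E'\Delta'\le\Delta+1-\rho^2$.*

*Proof.* Put $u=\Gamma^*v-\bar aw$. Let $\Gamma_0:W'^\perp\to V'^\perp$ be the orthogonal compression of $\Gamma$. The block decomposition of $\Gamma$ and (3.1) give

$$\|\Gamma\|_F^2=|a|^2+\|y\|^2+\|u\|^2+\|\Gamma_0\|_F^2,\qquad \Gamma'=\Gamma_0+\frac{\rho\,yu^*}{1-\rho a}.$$

Let $|\omega|=1$. The conditional law is invariant under $w\mapsto\omega w$ for a forward query, and under $v\mapsto\bar\omega v$ for a backward query. Either change fixes $\Gamma_0$ and multiplies both $a$ and $yu^*$ by $\omega$. By Parseval's identity, the mean of $\|\Gamma'\|_F^2$ over $\omega$ is

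$$\|\Gamma_0\|_F^2+\frac{\rho^2\|y\|^2\|u\|^2}{1-\rho^2|a|^2}.$$

With $t=1-|a|^2$, the mean of $\Delta'-\Delta$ is therefore

$$-t+\|y\|^2+\|u\|^2-\frac{\rho^2\|y\|^2\|u\|^2}{1-\rho^2|a|^2}.\tag{3.3}$$

Since $\Gamma$ is a contraction, $\|y\|^2$ and $\|u\|^2$ lie in $[0,t]$. On this square, (3.3) is nondecreasing in each of the two variables, because $\rho^2t\le1-\rho^2|a|^2$. So (3.3) is at most

$$t-\frac{\rho^2t^2}{1-\rho^2|a|^2}=\frac{(1-\rho^2)(1-|a|^2)}{1-\rho^2|a|^2}\le1-\rho^2.\qquad∎$$

**Lemma 3.5.** *Let $r\ge4$. Put $f=1$ for a forward query and $f=0$ for a backward query. There are real random variables $X$ and $Y\ge0$, determined after the query, such that*

$$|1-\rho a|^2\|p'\|^2\ge\rho^{2f}(1+X-Y)\|p\|^2\tag{3.4}$$

*and*

$$\mathbb E'X=0,\qquad \mathbb E'X^2\le\frac4r,\qquad \mathbb E'Y\le\frac{\Delta+2}r,\qquad \mathbb E'(Y-\mathbb E'Y)^2\le\frac1r.$$

*Moreover, $\mathbb E'a=0$ and $\mathbb E'|a|^2\le1/r$.*

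*Proof.* The statements on $a$ follow from Lemma 2.3. If $p=0$, take $X=Y=0$. Otherwise we may assume $\|p\|=1$ by homogeneity. Write $\alpha=\langle p,v\rangle$ and $p_\perp=p-\alpha v$. By (3.1),

$$(1-\rho a)p'=p_\perp+g,\qquad g=\rho(\alpha\Gamma w-ap).$$

*Case I: a forward query.* Here $v$ is fixed and $w$ is uniform. Let $P$ be the orthogonal projection onto $\{v,p\}^\perp$, and set

$$s=\|p_\perp\|^2+\rho^2|\alpha|^2,\qquad X=\frac{2\operatorname{Re}\langle g,p_\perp\rangle}s,\qquad Y=1-\|P\Gamma w\|^2.$$

We have $\|g\|^2\ge\|Pg\|^2=\rho^2|\alpha|^2(1-Y)$. Hence $\|p_\perp+g\|^2\ge s(1+X-Y)$. As $s\ge\rho^2$, this gives (3.4), which is trivial when its right side is negative.

Next,

$$\langle g,p_\perp\rangle=\rho\big\langle\Gamma w,\ \bar\alpha p_\perp-\|p_\perp\|^2v\big\rangle,$$

and the second vector has norm $\|p_\perp\|$. Since $s\ge\max\{\rho^2,\|p_\perp\|^2\}\ge\rho\|p_\perp\|$, Lemma 2.3 gives the claims on $X$.

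Finally, $Y=\langle Hw,w\rangle$ with $H=I-\Gamma^*P\Gamma$. Here $0\le H\le I$ and $\operatorname{tr}H\le\Delta+2$, so Lemma 2.3 gives the claims on $Y$.

*Case II: a backward query.* Here $w$ is fixed and $v$ is uniform. We have

$$\|p_\perp+g\|^2\ge2\operatorname{Re}\langle p_\perp+g,p\rangle-1=1+X-Y,$$

where

$$X=2\rho\operatorname{Re}\big\langle\langle\Gamma w,p\rangle p-\Gamma w,\ v\big\rangle,\qquad Y=2|\langle p,v\rangle|^2.$$

The first vector in $X$ has norm at most 1. Lemma 2.3 gives the claims on $X$. It also shows that $Y$ has mean $2/r$ and variance at most $4/r^2\le1/r$. ∎

**Lemma 3.6.** *Suppose that the procedure makes $K\ge1$ queries, at most $k$ of them forward. Then for every $\eta\in(0,1]$ the final space $V$ satisfies*

$$\mathbb P\Big(\operatorname{dist}(b,(I-\rho U)V)<\tfrac12\rho^{\,k+1+\eta K}\Big)\le\frac{500K}{\eta N}.$$

*Proof.* We may assume $K\le N/500$. Before each query we then have $r\ge N/2$ and $\Delta\le K$, so $\mathbb E'Y\le1/8$.

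Initially $V=\mathbb Cb$, and

$$p_0=b-\frac{(I-\rho U)b}{1-\rho^2}=\frac{\rho}{\sqrt{1-\rho^2}}\,e_2.\tag{3.5}$$

The initial value of $\Delta$ is at most 1. By Lemma 3.4 and $1-\rho^2\le2\gamma$, we have $\mathbb E\Delta\le1+2\gamma K$ at all times.

Give the index $j$ to the variables of the $j$th query. We exclude three events.

1. Some $j$ has $|X_j|>1/4$ or $Y_j>1/4$. By Chebyshev's inequality, each query contributes at most $128/r$. The total probability is at most $256K/N$.

2. The sum $\sum_j(X_j+2\rho\operatorname{Re}a_j)$ is less than $-1/2$. Its terms are martingale differences with second moments at most $16/r$. The probability is at most $128K/N$.

3. The sum $\sum_j(2X_j^2+|a_j|^2+2Y_j)$ exceeds $\frac12+2\eta\gamma K$. Its expectation is at most $\frac{2K}N(15+4\gamma K)$. By Markov's inequality, the probability is at most $60K/(\eta N)$.

These probabilities add up to less than $500K/(\eta N)$.

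Suppose that none of the events occurs. Since $\log(1+t)\ge t-t^2$ for $t\ge-\frac12$,

$$\log(1+X_j-Y_j)\ge X_j-2X_j^2-2Y_j.$$

Also $\log|1-\rho a_j|^2\le-2\rho\operatorname{Re}a_j+|a_j|^2$. Taking logarithms in (3.4) and summing, we obtain

$$\log\frac{\|p_K\|^2}{\|p_0\|^2}\ge-2\gamma k-1-2\eta\gamma K.$$

The result follows from (3.5), Lemma 3.3(ii) and $e^{-1/2}>\frac12$. ∎

**Theorem 3.7.** *Let $d\ge4$, $0<\rho<1$, $|\theta|\le\rho^2$ and $m=\lceil1/(1-\rho)\rceil$. There are random operators $A_1,A_2\in\mathcal A(\rho,\theta)$ such that $\|A_10\|=1$, the zero $x^*$ of $A_2$ satisfies $\|x^*\|\le1$, and the following holds.*

*For every $k\ge1$, every $\eta\in(0,1]$ and every method with at most $k$ evaluations, each of the inequalities*

$$\|A_1\hat x\|\ge\tfrac1{30}\rho^{(1+\eta)k+5}\qquad(\text{method run on }A_1),$$

$$\|\hat x-x^*\|\ge\tfrac1{30}\rho^{(1+\eta)k+5}\qquad(\text{method run on }A_2)$$

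*fails with probability at most $6000(k+m)/(\eta d)$. This remains true if every evaluation at $x$ also returns $M^Tx$.*

*Proof.* Let $N=\lfloor d/2\rfloor\ge d/3$, and identify $\mathbb C^N$ with $\mathbb R^{2N}$. With $\sigma=\theta/\rho$ and $U$ as in Condition 1, put

$$M=(I-\rho U)(I-\sigma U^*)=(1+\theta)I-\rho U-\sigma U^*.$$

As a real matrix, $M$ is normal with spectrum in $E(\rho,\theta)$. If $d$ is odd, let the operator act on the remaining coordinate as multiplication by $1+\theta$. That coordinate can only add to the error, so we ignore it.

Condition on the seed of the method. One forward and one backward query at $x$ determine both $Mx$ and $M^Tx$.

*Residual.* Let $A_1x=Mx-b$. Simulate the method, and then make both queries at $\hat x$. This uses $2k+2$ queries, of which $k+1$ are forward. Now $(I-\sigma U^*)\hat x\in V$, so

$$\|A_1\hat x\|\ge\operatorname{dist}(b,(I-\rho U)V).$$

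*Error.* Let $\xi=(I-\rho U)^{-1}b$, $x^*=(1-\rho)\xi$ and $A_2x=M(x-x^*)$. Then $\|x^*\|\le1$. The constant term $-(1-\rho)(b-\sigma U^*b)$ costs one backward query.

Simulate the method. Then put $z_0=\hat x/(1-\rho)$ and compute $z_{j+1}=\rho Uz_j+b$ for $0\le j<m$. In all we use $2k+m+1$ queries, of which $k+m$ are forward. The average $\bar z$ of $z_0,\dots,z_{m-1}$ lies in $V$. Since $\|z_m-\xi\|\le\|z_0-\xi\|$,

$$\|(I-\rho U)\bar z-b\|=\frac{\|z_0-z_m\|}m\le\frac{2\|z_0-\xi\|}m\le2\|\hat x-x^*\|.$$

In both cases there are at most $2(k+m)$ queries, and at most $k+m$ are forward. Apply Lemma 3.6 with $\eta/2$. Outside an event of probability at most $2000(k+m)/(\eta N)$, the quantity in question is at least

$$\tfrac14\rho^{(1+\eta)(k+m)+1}\ge\tfrac14\rho^{(1+\eta)k+2m+1}.$$

Finally, $m\le2+\rho/(1-\rho)$ and $\gamma\le(1-\rho)/\rho$ give $\rho^m\ge\rho^2/e$. Since $4e^2<30$, the theorem follows. ∎

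**Theorem 3.8.** *Let $d\ge1$, $\kappa\ge2$ and $0<\varepsilon\le1/60$. Both statements below also hold in the residual version.*

*(i) We have*

$$\operatorname{Comp}(\mathcal S_\kappa)=\Theta\big(\min\{d,\sqrt\kappa\log(1/\varepsilon)\}\big),$$

$$\operatorname{Comp}(\mathcal M_\kappa),\ \operatorname{Comp}(\mathcal G_\kappa)=\Theta\big(\min\{d,\kappa\log(1/\varepsilon)\}\big).$$

*(ii) Each of the formulas*

$$\operatorname{Comp}(\mathcal S_\kappa)=(1+o(1))\frac{\log(1/\varepsilon)}{\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}},\qquad \operatorname{Comp}(\mathcal G_\kappa)=(1+o(1))\frac{2\log(1/\varepsilon)}{\log\frac{\kappa+1}{\kappa-1}}$$

*holds along any sequence of parameters for which $\varepsilon\to0$ and its right side is $o(d)$.*

*For $\mathcal S_\kappa$ and $\mathcal M_\kappa$, the upper bounds in (i) for the distance to the solution hold for every feasible set $C$.*

*Proof.* Define

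$$\rho_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\ \text{ for }\mathcal S_\kappa,\qquad \rho_\kappa=\Big(\frac{\kappa-1}{\kappa+1}\Big)^{1/2}\ \text{ for }\mathcal M_\kappa\text{ and }\mathcal G_\kappa.$$

Then $\gamma_\kappa=\log(1/\rho_\kappa)$ is $\Theta(1/\sqrt\kappa)$ in the first case and $\Theta(1/\kappa)$ in the second.

*Upper bounds.* With $d$ evaluations a method learns $M$ and can solve the problem exactly.

Since $E(\rho,\rho^2)=[(1-\rho)^2,(1+\rho)^2]$, Algorithm 1 solves problems in $\mathcal S_\kappa$, after scaling, with at most

$$\log(2/\varepsilon)/\gamma_\kappa+2\tag{3.6}$$

evaluations. For $\mathcal G_\kappa$, apply it to $M^T(Mx+q)$, which lies in $\mathcal S_{\kappa^2}$ and costs two evaluations. This again gives (3.6). The residual obeys the same bound, because $MF(M^TM)=F(MM^T)M$ for every polynomial $F$.

For $\mathcal M_\kappa$, use Lemma 3.2. With $C=\mathbb R^d$ and $\beta_n=1$, the iteration matrix is a polynomial in $M$, so it contracts residuals at the same rate. Lemmas 2.5 and 3.2 cover arbitrary $C$.

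*Lower bounds.* Let $\rho\le\rho_\kappa$. For $\mathcal S_\kappa$, take $\theta=\rho^2$. Then $M/(1-\rho)^2$ is symmetric with spectrum in $[1,\kappa]$. For the other classes, take $\theta=-\rho^2$. Then $M/(1-\rho^2)$ is the identity plus a skew-symmetric matrix, and its norm is at most $(1+\rho^2)/(1-\rho^2)\le\kappa$. So, after scaling, the operators of Theorem 3.7 lie in the required class.

Let $k$ be the complexity. Comparing $M=I$ with $M=2I$ shows that $k\ge1$. If $k\ge d/(4\cdot10^5)$, the lower bound in (i) holds. Otherwise apply Theorem 3.7 with

$$\eta=1,\qquad \rho=\min\{\rho_\kappa,\ 1-1/(20k)\}.$$

Then $m\le20k$, and the exceptional probability is below $1/3$. Consequently

$$\varepsilon\ge\rho^{2k+5}/30\ge\rho^{7k}/30.$$

Since $(1-1/(20k))^{7k}\ge13/20$ and $\varepsilon\le1/60$, we must have $\rho=\rho_\kappa$. Hence

$$7k\gamma_\kappa\ge\log\frac1{30\varepsilon}\ge\frac16\log\frac1\varepsilon,$$

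which proves (i).

For (ii), put $k_*=\log(1/\varepsilon)/\gamma_\kappa$, which tends to infinity. By (3.6), $k\le(1+o(1))k_*$. Take $\rho=\rho_\kappa$, so that $m\le2+1/\gamma_\kappa=o(k_*)$, and take $\eta=\sqrt{k_*/d}\to0$. The exceptional probability in Theorem 3.7 tends to zero. Therefore

$$(1+\eta)k+5\ge\log(1/(30\varepsilon))/\gamma_\kappa=(1-o(1))k_*.\qquad∎$$

### 3.3 Nonlinear operators in a fixed dimension

An affine operator is known after $d$ evaluations. For nonlinear operators we place independent affine instances in nested balls, following the classical localization idea of [10].

**Lemma 3.9.** *There is an absolute constant $c_1$ with the following property. Let $L\ge1.6$, $T\ge c_1\log L$ and $\|z\|\le e^{-2T}$. Let $M$ satisfy $\|M\|\le L$ and $\langle Mx,x\rangle\ge\|x\|^2$ for all $x$. Then there is a smooth operator $F$ such that:*

*(i) $\langle F'(x)u,u\rangle\ge0.9\|u\|^2$ and $\|F'(x)\|\le1.1L$ for all $x,u$, and $F$ is a gradient if $M$ is symmetric;*

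*(ii) $F(x)=Lx$ for $\|x\|\ge1$, and $F(x)=L(x-z)$ for $\|x-z\|\le e^{-4T}$;*

*(iii) $F(x)=G(x,Mx,Mz)$ for $\|x-z\|\ge e^{-3T}$, where the function $G$ does not depend on $M$ or $z$.*

*Proof.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put

$$\mu(t)=L^{1-\psi(t/T)},\qquad s(t)=\frac{\mu(t)-1}{L-1},\qquad M_t=M+s(t)(LI-M).$$

Then $\|M_t\|\le L$, $\langle M_tu,u\rangle\ge\mu(t)\|u\|^2$ and $1\le\mu(t)\le L$. Also,

$$L\max\{|s'|,|s''|\}=O(\mu\log L/T).$$

For $t(x)=-\log\|x\|$ and for $t(x)=4T+\log\|x\|$, define

$$B(x)=M_{t(x)}x+\tfrac12\langle(LI-M)x,x\rangle\,\nabla(s\circ t)(x),\qquad B(0)=0.$$

Call these operators $B_{\rm out}$ and $B_{\rm in}$, respectively. They are linear near 0, hence smooth, and they are gradients when $M$ is symmetric. We have

$$\|\nabla(s\circ t)\|\le\frac{|s'|}{\|x\|},\qquad \|\nabla^2(s\circ t)\|\le\frac{|s'|+|s''|}{\|x\|^2}.$$

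Therefore, for large $c_1$,

$$\|B'(x)-M_{t(x)}\|\le6L\max\{|s'|,|s''|\}\le\mu(t(x))/20.\tag{3.7}$$

Let $\chi(x)=1-\psi(2\|x\|-1)$, and set

$$F(x)=\begin{cases}B_{\rm out}(x)-\nabla\big(\chi(x)\langle Mz,x\rangle\big),&\|x-z\|\ge e^{-3T},\\ B_{\rm in}(x-z),&\|x-z\|<e^{-3T}.\end{cases}$$

Both formulas equal $M(x-z)$ when $e^{-3T}\le\|x-z\|\le\frac12e^{-T}$, so $F$ is smooth. The derivative of the term containing $\chi$ has norm $O(Le^{-2T})$, which is at most $1/20$ for large $c_1$. With (3.7), this proves (i). Statements (ii) and (iii) follow from the formulas. ∎

**Theorem 3.10.** *There is an absolute constant $c_0$ with the following property. Let $\kappa\ge2$, and let $(\mathcal C,\nu)$ be $(\mathcal N_\kappa,\kappa)$ or $(\mathcal N^\nabla_\kappa,\sqrt\kappa)$. If $d\ge c_0\nu\log\kappa$, then*

$$\operatorname{Comp}(\mathcal C)=\Theta(\nu\log(1/\varepsilon))\qquad\text{for all }0<\varepsilon\le1/60.$$

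*Proof.* The upper bounds follow from Lemmas 3.2 and 2.5.

*One level.* Put $L=0.8\kappa$ and $k=\lfloor d/120000\rfloor$. Choose $\rho=\rho_L$ and $\theta$ as in the proof of Theorem 3.8, using $\mathcal S_L$ for gradients and $\mathcal M_L$ otherwise. Then $\gamma=\Theta(1/\nu)$, and $m\le k$ if $c_0$ is large. Choose $T=O(d/\nu)$ so large that

$$T\ge c_1\log L,\qquad Le^{-T}<\rho^{2k+5}/30.$$

Scale the operator $A_2$ of Theorem 3.7, and take $\eta=1$. We obtain a random pair $(M,z)$ satisfying the hypotheses of Lemma 3.9 and the following property.

(P) A method that knows $Mz$ and evaluates $x\mapsto M(x-z)$ at most $k$ times returns a point within $Le^{-3T}$ of $z$ with probability at most $1/10$.

*Nesting.* Put $\tau=e^{-4T}$ and $J=\lfloor\log(1/\varepsilon)/(4T)\rfloor$. If $J=0$, then $\nu\log(1/\varepsilon)=O(d)$, and Theorem 3.8(i) gives the result.

Suppose $J\ge1$. Take independent copies $(M_j,z_j)$, $1\le j\le J$, and let $F_j$ be the operators of Lemma 3.9. Starting from $u_0=0$ and $A^{(0)}x=Lx$, define

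$$u_j=u_{j-1}+\tau^{j-1}z_j,\qquad A^{(j)}x=A^{(j-1)}x+\tau^{j-1}(F_j-LI)\Big(\frac{x-u_{j-1}}{\tau^{j-1}}\Big).$$

Let $B_j$ and $D_j$ be the closed balls about $u_j$ of radii $\tau^j$ and $e^{-3T}\tau^{j-1}$. Then $B_j\subset D_j\subset B_{j-1}$.

By induction and Lemma 3.9(ii), $A^{(j)}$ equals $A^{(j-1)}$ outside $B_{j-1}$, is a rescaled copy of $F_j$ on $B_{j-1}$, and equals $L(x-u_j)$ on $B_j$. So its derivative obeys the bounds of Lemma 3.9(i) everywhere. Hence $A^{(J)}/0.9\in\mathcal C$, and its zero $u_J$ has norm at most 1.

*Counting.* Run a method with $K=\operatorname{Comp}(\mathcal C)$ evaluations on this operator, and regard its output as point number $K+1$. Let $t_j$ be the index of the first point in $D_j$, with $t_j=\infty$ if there is none, and let $t_0=1$. Call level $j$ *fast* if $t_j$ is finite and $t_j<t_{j-1}+k$.

Fix the seed and the first $j-1$ pairs. These determine the run up to the choice of point $t_{j-1}$, since all earlier answers are given outside $D_{j-1}$. From there, continue the run for at most $k$ points, answering with the function $G$ of Lemma 3.9(iii) at level $j$. Each point costs one evaluation of $x\mapsto M_j(x-z_j)$, and the answers are correct until the run enters $D_j$.

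Among the rescaled points, return the one with the smallest affine residual. If level $j$ is fast, this residual is at most $Le^{-3T}$, so the returned point is within $Le^{-3T}$ of $z_j$. By (P), each level is fast with probability at most $1/10$.

By Markov's inequality, with probability at least $4/5$ fewer than $J/2$ levels are fast. With probability at least $2/3$ the output lies within $\varepsilon\le\tau^J$ of $u_J$, and then $t_J\le K+1$. Some run has both properties. Therefore

$$K\ge kJ/2=\Omega(\nu\log(1/\varepsilon)).\qquad∎$$

## 4 Examples

Theorem 3.7 also extends two classical sublinear lower bounds to randomized methods, in dimension proportional to the number of evaluations. Let $k\ge1$, $L>0$ and $d\ge4\cdot10^5k$, and take $\rho=1-1/(20k)$ and $\eta=1$. For each admissible $\theta$ and each method with $k$ evaluations, some realization of $A_2$ has $\|x^*\|\le1$ and gives $\|\hat x-x^*\|\ge1/60$ with probability at least $2/3$.

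**Example 4.1.** Take $\theta=-\rho^2$ and $A=\frac L2A_2$. This operator is monotone, hence quasimonotone, and $L$-Lipschitz. With probability at least $2/3$,

$$\|A\hat x\|\ge\tfrac L2(1-\rho^2)\|\hat x-x^*\|\ge\frac L{2400k}.$$

**Example 4.2.** Take $\theta=\rho^2$ and $f(x)=\frac L8\langle M(x-x^*),x-x^*\rangle$. This convex function has an $L$-Lipschitz gradient. After $k$ gradient evaluations, with probability at least $2/3$,

$$f(\hat x)-\min f\ge\tfrac L8(1-\rho)^2\|\hat x-x^*\|^2=\Omega(L/k^2).$$

So the inertial rate of Lemma 2.5 has optimal order among randomized methods in these dimensions.

**Remark 4.3.** The numerical constants have not been optimized, and they are too large to give quantitative information in the dimensions tested in [7]. When the complexity is comparable to $d$, Theorem 3.8 determines its order but not its leading constant. Theorem 3.10 does not cover $d<c_0\nu\log\kappa$.
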